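\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RSS}{\operatorname{RSS}}
\newcommand{\conn}{\operatorname{conn}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Sin}{S_{\mathrm{in}}}
\newcommand{\B}{\mathcal B}
\newcommand{\Ev}{\mathcal E}
\newcommand{\E}{\mathbb E}

\title{\bf A sharp computational threshold for variable selection by information criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding the best regression model under an $\ell_0$-type criterion, such as the Bayesian Information Criterion (BIC) or its extended version (EBIC), is NP-hard for worst-case data. We study the problem for data that follow the Gaussian linear model, with no lower bound on the non-zero coefficients. Let $\lambda\to\infty$ be the penalty per variable and let $\nu$ be the cumulative coherence of the design. We show that the complexity changes abruptly at $\nu\sqrt\lambda=\sqrt{2\pi}$. Below this threshold, a random subspace search finds the exact optimum in polynomial time, with probability tending to one. It solves only sub-problems with $O(\log n)$ free variables, and it does not need the ordered importance property assumed for the Adaptive Subspace method. Above the threshold, no polynomial-time method finds the optimum, or even a model close to it, unless $\mathrm{NP}=\mathrm{RP}$. The main tool is an inequality that bounds the probability of simultaneous near ties by a sum over forests.
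\end{abstract}

\section{Introduction}

When a data set offers many candidate explanatory variables, it is common to score each subset by an information criterion and to report the best one. We consider the linear model
\begin{equation}\label{model}
Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),
\end{equation}
with a fixed design $X\in\mathbb R^{n\times p}$, index set $\mathcal P=\{1,\dots,p\}$ and active set $S_0=\{j:\beta_j\ne0\}$. Let $\RSS(S)$ be the residual sum of squares of the model $S\subseteq\mathcal P$, and put
\begin{equation}\label{crit}
C(S)=-\big(n\log(\RSS(S)/n)+\lambda|S|\big).
\end{equation}
The maximizer $S^*$ of $C$ is called the $C$-optimal model.

If all signals are strong, then $S^*=S_0$ with high probability, and any consistent selection method also solves the optimization problem. If many coefficients lie near the detection limit, then $S^*$ depends on the noise in a delicate way. Whether one variable belongs to it depends on which other borderline variables do.

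\citet{SKN} proposed the Adaptive Subspace (AdaSub) method for finding $S^*$ through small random sub-problems. They proved convergence under the ordered importance property (OIP), a condition that is stated in terms of $S^*$ itself. They asked for weaker conditions and for general bounds on the number of iterations. These requests lead to a more basic question. Under which checkable conditions can small sub-problems deliver $S^*$ quickly, and could another method do better?

We answer this question in terms of the cumulative coherence $\nu$ of the design. If $\nu\sqrt\lambda$ stays below $\sqrt{2\pi}$, then polynomially many sub-problems of logarithmic size suffice, wherever the signals lie and however weak they are. If $\nu\sqrt\lambda$ may exceed $\sqrt{2\pi}$ by a fixed factor, then the problem is NP-hard, although the design is asymptotically orthogonal and the model is correctly specified.

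Section~\ref{sec:back} reviews earlier work. The search method is described in Section~\ref{sec:method}. Section~\ref{sec:limit} states the two theorems and explains their proofs, and Section~\ref{sec:disc} discusses limitations. Full proofs are given in the appendix.

\section{Background and motivation}\label{sec:back}

The choice $\lambda=\log n$ in \eqref{crit} gives the BIC, and $\lambda=\log n+2\gamma\log p$ gives the EBIC of \citet{CC}. For $p$ of order $n^b$, the EBIC is consistent when $\gamma>1-1/(2b)$ and the signals are sufficiently strong. Maximizing such criteria is NP-hard \citep{Nat,HN}. Stronger hardness results for approximation and prediction are due to \citet{FKT}, \citet{ZWJ} and \citet{LMW}. They rely on poorly conditioned designs.

Branch-and-bound and mixed integer methods \citep{FW,BKM} return the optimum but have no polynomial time bound. The faster methods of \citet{HM} return local optima. Polynomial-time guarantees, such as those of \citet{PWE} and \citet{Zhu}, concern regimes in which the signals are strong enough for the true support to be recovered. Under a bound on the cumulative coherence, \citet{Tropp} showed that greedy selection is exact for noiseless sparse signals and approximately optimal otherwise. \citet{DK} obtained exact solutions for special correlation structures such as trees. To our knowledge, no sharp boundary between easy and hard instances of \eqref{model}--\eqref{crit} has been established.

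AdaSub draws random subspaces $V\subseteq\mathcal P$, computes the best model $f_C(V)$ contained in $V$, and adapts its sampling probabilities. The OIP requires an ordering $k_1,k_2,\dots$ of $S^*$ such that $k_i\in f_C(V)$ whenever $k_1,\dots,k_i\in V$. Thus the optimum must be reachable one variable at a time. With many borderline signals this fails (Remark~\ref{rem:oip}). We show that, below the threshold, the optimum can instead be followed along a continuous deformation of the criterion, in moves of $O(\log n)$ variables.

Several ideas come from other fields. Our condition is a zero-temperature analogue of the uniqueness condition of \citet{Dob}. The closest precedent is the work of \citet{GGW}, who used random rewards to prove correlation decay and obtained near-optimal solutions on networks of bounded degree. The use of noise to separate a discrete optimum from its competitors is the isolation principle of \citet{BV}. Our forest bound is modelled on the tree-graph inequalities of \citet{AN}. Catching a small set in a random subspace is the idea behind colour coding and random separation \citep{AYZ,CCC}.

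The pairing of an algorithm with a matching reduction follows the pattern of \citet{Weitz} and \citet{Sly} for counting problems. The phase transition inside our gadgets is that of the mean-field Ising model in a Gaussian random field \citep{SP}. The main new difficulty is to obtain the \emph{exact} optimum in polynomial time up to the critical constant, with no bound on the number of variables that interact with a given one.

\section{A random subspace method for the exact optimum}\label{sec:method}

\subsection{Notation and assumptions}

The columns of $X$ have unit length, and $G=X^TX$. The model space is $\mathcal M=\{S\subseteq\mathcal P:|S|\le M\}$. The quantities $p$, $M$ and $\lambda$ depend on $n$. For a fixed $\varepsilon>0$ we assume throughout that
\begin{equation}\label{regime}
\lambda\to\infty,\qquad \lambda M/n\to0,\qquad\text{and either }\ \lambda\ge(2+\varepsilon)\log p\ \text{ or }\ p\le M.
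\end{equation}
This covers the EBIC in its whole consistency range $\gamma>1-1/(2b)$. It also covers the BIC over all $2^p$ models when $p=o(n/\log n)$. The cumulative coherence is
\[
\nu=\max_{j\in\mathcal P}\ \max_{T\not\ni j,\ |T|\le 2M}\ \sum_{i\in T}|G_{ij}|.
\]
It is computed by sorting the rows of $G$.

\begin{definition}
For $\kappa>0$, the class $\mathcal D_n(\kappa)$ consists of all triples $(X,\beta,\sigma)$ with
\[
\nu\sqrt\lambda\le\kappa\sqrt{2\pi},\qquad |S_0|\le M,\qquad \|X\beta\|\le e^n\sigma .
\]
\end{definition}

The last condition only limits the range in which the unknown $\sigma$ has to be sought. On this class and for large $n$, any $2M$ columns are linearly independent, and $S^*$ is almost surely unique.

The method works with the objective $\RSS(S)+\tau^2|S|$ for a grid of values $\tau$. For each $\tau$, a screening step produces a set $\Sin$ of included variables, a set $\B$ of borderline variables, and a sign for each member of $\B$. Multiply the columns in $\B$ by their signs and project them onto the orthogonal complement of the columns in $\Sin$. Let $I+E$ be the Gram matrix of the resulting vectors, and let $y\in\mathbb R^{\B}$ contain their inner products with $Y$. For $S\subseteq\B$ and $t\in[0,1]$, define
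\begin{equation}\label{Ht}
H_t(S)=\sum_{j\in S}(\tau^2-y_j^2)+t\Big(\|y_S\|^2-y_S^T(I+E_{SS})^{-1}y_S\Big).
\end{equation}
Thresholding minimizes $H_0$. Up to a constant, $H_1(S)$ is the objective at the model $\Sin\cup S$.

We also need weights on pairs of variables. With absolute values taken entrywise, let
\begin{equation}\label{Gamma}
\Gamma=\sum_{l\ge1}|E|^l+n^{-2}\mathbf 1\mathbf 1^T,\qquad J=3\tau^2\Gamma .
\end{equation}
For distinct $a,b\in R\subseteq\B$, let $\conn_R(a,b)$ be the weight of a minimum cut between $a$ and $b$ in the complete graph on $R$ with edge weights $J$.

\subsection{The algorithm}

\noindent\textbf{Algorithm 1.}

\noindent\textbf{Input:} $X$, $Y$, $\lambda$, $M$, constants $\delta,r\in(0,1)$, and $\ell_i=\lceil c_i\log n\rceil$ for $i=1,2$.

\noindent Carry out the following steps for every $\tau>0$ such that $\tau^2$ is an integer power of $1+1/n$ in $[e^{-3n}\|Y\|^2,\|Y\|^2]$.
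\begin{enumerate}
\item[(1)] Obtain $\tilde z$ from $z=X^TY$ by adding independent uniform variables on $[-\delta\tau/2,\delta\tau/2]$. Let $i_0\ge0$ be the least integer with $2^{i_0}\tau\ge\|\tilde z\|_\infty$. Start from $\theta=0$. For $i=i_0,\dots,0$, replace $\theta$ by $\tilde z-(G-I)\theta$ and set all entries of modulus at most $2^i\tau$ to zero.
\item[(2)] Put $u=\tilde z-(G-I)\theta$ and
\[
\Sin=\{j:|u_j|>(1+\delta)\tau\},\qquad \B=\{j:(1-\delta)\tau\le|u_j|\le(1+\delta)\tau\}.
\]
Skip this $\tau$ if $|\Sin\cup\B|>M$. Otherwise form \eqref{Ht} with the signs of $u$, and let $S$ minimize $H_0$.
\item[(3)] For $t=n^{-3},2n^{-3},\dots,1$, write $\cost(D)=H_t(S\triangle D)-H_t(S)$ for a move $D\subseteq\B$, and repeat (a) and (b) a total of $\lceil nr^{-\ell_1}\rceil$ times.
\begin{enumerate}
\item[(a)] Draw $V\subseteq\B$ by including each variable independently with probability $r$. Give every $a\in V$ the label $d_a=\infty$.
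\item[(b)] Perform $\ell_1$ rounds. In each round, first compute for every $a\in V$ the largest set $R_a\subseteq V$ containing $a$ such that
\begin{equation}\label{closure}
\conn_{R_a}(a,b)\ge d_b\quad\text{for all }b\in R_a\setminus\{a\}.
\end{equation}
Then, for every $a$ with $|R_a|\le\ell_2$, evaluate all moves $D$ with $a\in D\subseteq R_a$. Replace $d_a$ by the least of their costs if this is smaller.
\end{enumerate}
Before passing to the next $t$, apply to $S$ the cheapest move evaluated, if its cost is negative.
\item[(4)] Record the model $\Sin\cup S$.
\end{enumerate}
\textbf{Output:} The recorded model $\hat S$ with the largest value of $C$, or $\emptyset$ if none was recorded.

\medskip
Connectivities increase with the vertex set. Hence the sets satisfying \eqref{closure} are closed under unions, and $R_a$ is found by repeatedly deleting violating vertices from $V$. The label $d_b$ is the cheapest known way of changing the status of $b$. The labels are learned from the solved sub-problems and determine the next ones. Every exhaustive search has at most $\ell_2$ free variables. For fixed constants, the number of arithmetic operations is therefore polynomial in $n$ and $p$.

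\section{Limiting properties}\label{sec:limit}

\begin{theorem}\label{thm:easy}
Let $\kappa<1$. There are constants $\delta,r,c_1,c_2$, depending only on $\kappa$ and $\varepsilon$, such that Algorithm 1 runs in polynomial time and
\[
\sup_{\mathcal D_n(\kappa)}P(\hat S\ne S^*)\to0,\qquad n\to\infty.
\]
\end{theorem}

In the next theorem, an algorithm is a probabilistic Turing machine that reads the data digit by digit. Algorithm 1 can also be run in this model (Remark~\ref{rem:digits}).

\begin{theorem}\label{thm:hard}
Let $\kappa>1$. Let $M=\lceil n^a\rceil$ and $p=\lceil n^b\rceil$ with rational exponents $0<a<1/2$ and $b\ge a$. Let $\lambda$ be a BIC or EBIC penalty, with rational $\gamma$, that satisfies \eqref{regime}. There is $\alpha=\alpha(\kappa)>0$ with the following property. If a polynomial-time algorithm returns a model $\hat S$ with
\[
\inf_{\mathcal D_n(\kappa)}P\big(|\hat S\triangle S^*|\le\alpha M\big)\ge\tfrac12
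\]
for all large $n$, then $\mathrm{NP}=\mathrm{RP}$. This remains true if the algorithm is given $\beta$ and $\sigma$.
\end{theorem}

The constant has a simple interpretation. A variable enters the model when its score passes $\tau\approx\sigma\sqrt\lambda$, and its coefficient then jumps from zero to about $\tau$. The entry of $i$ shifts the score of $j$ by about $\tau|G_{ij}|$. That score has density at most $1/(\sigma\sqrt{2\pi})$. Thus one change of status causes at most about $\nu\sqrt{\lambda/(2\pi)}$ further changes on average.

This calculation does not prove Theorem~\ref{thm:easy}. At a global optimum the scores are dependent, and groups of variables can change together although no single change is profitable. Lemma~\ref{lem:forest} deals with both effects. It bounds the probability that given variables are all nearly tied by a sum over forests, whose edge weights are the probabilities just described.

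For $\kappa<1$ these forests are subcritical, so the minimizers of $H_t$ at consecutive grid points differ in $O(\log n)$ variables. Enumerating all such moves would still take superpolynomial time. Here the random subspace is essential. It contains the required move with inverse polynomial probability, and it is thin enough for all sets $R_a$ to have logarithmic size.

For $\kappa>1$, a large group of negatively correlated borderline variables has two nearly optimal states, one with a majority and one with a minority of its members selected. Weak correlations between groups then encode a maximum cut problem, which gives Theorem~\ref{thm:hard}.

\begin{remark}\label{rem:oip}
Theorem~\ref{thm:easy} cannot be obtained through the OIP. Take $M,p,\lambda$ as in Theorem~\ref{thm:hard} and put $k=\kappa\sqrt{2\pi}$ for any $\kappa>0$. Let the active columns form $\lfloor M/2\rfloor$ pairs. Each pair has inner product $-k/\sqrt\lambda$ and is orthogonal to all other columns. Choose $\beta$ with $\E z_j=\sqrt\lambda$ on $S_0$. With probability tending to one, some pair $\{i,j\}$ has both scores in $(\sqrt\lambda-k/3,\sqrt\lambda-k/6)$. Together they reduce the residual sum of squares by at least $2\lambda+\frac23k\sqrt\lambda-O(1)$. Each alone reduces it by at most $\lambda-\frac13k\sqrt\lambda+O(1)$. By Lemma~\ref{lem:var}, both belong to $S^*$, while $i\notin f_C(S^*\setminus\{j\})$ and $j\notin f_C(S^*\setminus\{i\})$. Neither can precede the other in an OIP ordering.
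\end{remark}

\section{Discussion}\label{sec:disc}

On classes of designs defined by cumulative coherence, solving small sub-problems in random subspaces is as powerful as any polynomial-time method, unless $\mathrm{NP}=\mathrm{RP}$. Only the critical case $\kappa=1$ is left open. The hardness above the threshold has a different source from the usual one. The hard designs are almost perfectly conditioned, and the difficulty lies entirely in the competition between borderline variables. In particular, a larger penalty lowers the amount of correlation that can be tolerated.

The results are asymptotic. The degree of our polynomial is large and grows as $\kappa\uparrow1$, so we do not propose Algorithm 1 as practical software, and it does not certify its output. The threshold concerns the worst design in a class, and particular designs above it may be easy. Bounded penalties such as the AIC are not covered. It would be interesting to know whether a sampling rule as simple as that of AdaSub also reaches the threshold.

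\appendix
\section{Theoretical details}

We take $\sigma=1$ and $n$ large; all estimates are uniform over $\mathcal D_n(\kappa)$. Note that $\nu\to0$. If $p\le M$, we enlarge $S_0$ to $\mathcal P$. Fix $\delta\le1/100$ with $(1-4\delta)^2(2+\varepsilon)>2$. If $\kappa<1$, we also choose $\delta$ and $\kappa'$ such that $\kappa(1+\delta)(1+8\delta)<\kappa'<1$.

\subsection{Reduction to the borderline variables}

Let $\hat\beta$ be the least squares estimator on $S_0$, and let $e=X^T(Y-X\hat\beta)$. Then $z=G\hat\beta+e$, and $e$ vanishes on $S_0$. The first two lemmas hold for every fixed $\kappa$.

\begin{lemma}\label{lem:var}
Put $\tau_*^2=\lambda\RSS(S^*)/n$. With probability tending to one:
\begin{enumerate}
\item[(a)] $\tau_*^2=\lambda\{1+O(\lambda M/n+n^{-1/4})\}$;
\item[(b)] $\|e\|_\infty\le(1-4\delta)\sqrt\lambda$;
\item[(c)] $S^*$ is the only minimizer of $\RSS(S)+\tau^2|S|$ on $\mathcal M$ whenever $|\tau^2-\tau_*^2|\le\tau_*^2/n$.
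\end{enumerate}
\end{lemma}

\begin{proof}
Comparison with $S_0$ gives $\RSS(S^*)\le e^{\lambda M/n}\|\epsilon\|^2$. Conversely, $\RSS(S)\ge\|\epsilon\|^2-\|\Pi_{S\cup S_0}\epsilon\|^2$, where $\Pi_T$ projects onto the columns in $T$. There are at most $e^{\lambda M}$ sets $S\cup S_0$, each of size at most $2M$. By a chi-square tail bound, all the subtracted terms are $O(\lambda M)$ with probability tending to one. Concentration of $\|\epsilon\|^2$ now gives (a).

Each $e_j$ is centred normal with variance at most one, so (b) follows from \eqref{regime} and a union bound.

For (c), put $m=|S|-|S^*|$. Optimality gives $\RSS(S)\ge\RSS(S^*)e^{-\lambda m/n}$. Since $e^{-x}\ge1-x+x^2/3$ for $|x|\le1$,
\[
\RSS(S)-\RSS(S^*)+\tau^2m\ge(\tau^2-\tau_*^2)m+\tau_*^2\lambda m^2/(3n).
\]
This is positive for $m\ne0$. For $m=0$ we use the uniqueness of $S^*$.
\end{proof}

From now on, $\tau$ satisfies $|\tau/\sqrt\lambda-1|\le\delta$. Put $\tau_\pm=(1\pm2\delta)\tau$.

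\begin{lemma}\label{lem:screen}
Suppose that $\|e\|_\infty\le(1-4\delta)\sqrt\lambda$. Then:
\begin{enumerate}
\item[(a)] steps (1) and (2) give the same sets $\Sin,\B\subseteq S_0$ and the same signs as when they are run on the columns in $S_0$ alone;
\item[(b)] every minimizer $S$ of $\RSS(S)+\tau^2|S|$ on $\mathcal M$ satisfies $\Sin\subseteq S\subseteq\Sin\cup\B$;
\item[(c)] $y_j\in[\tau_-,\tau_+]$ for all $j\in\B$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|e\|_\infty\le(1-3\delta)\tau$.

(a) We claim that, before thresholding at level $q=2^i\tau$, the vector $\theta$ is supported on $S_0$ and $\|\theta-\hat\beta\|_\infty\le4q$. This holds initially, because $(1-\nu)\|\hat\beta\|_\infty\le\|z\|_\infty$. If it holds at level $q$, then
\[
\|\tilde z-(G-I)\theta-\hat\beta-e\|_\infty\le\delta\tau/2+4\nu q .
\]
Thus all coordinates outside $S_0$ are set to zero, and the new error is at most $2q$. This proves the claim, and at the end
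\begin{equation}\label{uerr}
\|u-\hat\beta-e\|_\infty\le\delta\tau/2+2\nu\tau .
\end{equation}
Hence $\Sin\cup\B\subseteq S_0$. Starting at a higher level only adds steps with $\theta=0$, so the other columns have no effect.

(b) Let $\beta^S$ be the least squares estimator on $S$, and put $h=\beta^S-\hat\beta$. Define
\[
u^S=z-(G-I)\beta^S=\hat\beta+e-(G-I)h.
\]
For $j\in S$ we have $u^S_j=\beta^S_j$, and therefore $|h_j|\le\tau+\nu\|h\|_\infty$. Also $|u_j^S|\ge\tau$, since deleting $j$ is not profitable.

For $j\in S_0\setminus S$, the number $u^S_j$ is the inner product of column $j$ with the residual, and $|h_j|\le|u^S_j|+\nu\|h\|_\infty$. If $|S|<M$, then $|u^S_j|\le\tau$, since adding $j$ is not profitable. If $|S|=M$, then $S$ contains some $i\notin S_0$, and exchanging $i$ for $j$ shows that $|u^S_j|\le(1+\nu)|\beta^S_i|=(1+\nu)|h_i|$. In either case, these inequalities give $\|h\|_\infty\le2\tau$.

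By \eqref{uerr}, it follows that $\|u^S-u\|_\infty<\delta\tau$, so $S\subseteq\Sin\cup\B\subseteq S_0$. Any $j\in S_0\setminus S$ can therefore be added within $\mathcal M$. This gives $|u^S_j|\le\tau$ and $j\notin\Sin$.

(c) Let $\tilde G$ be the Schur complement of the block $\Sin$ in $G_{S_0S_0}$. Up to the chosen sign, $y_j=\sum_{i\in S_0\setminus\Sin}\tilde G_{ji}\hat\beta_i$. By the Neumann series, the row sums of $|\tilde G-I|$ are at most $\nu/(1-\nu)$. Moreover $|\hat\beta_i|\le2\tau$ outside $\Sin$. With \eqref{uerr}, this yields $\big|y_j-|u_j|\big|\le\delta\tau$.
\end{proof}

By part (a), it suffices to analyse the algorithm on the columns in $S_0$, with $\tau$ fixed. For that run $e=0$, so (c) holds surely.

\begin{lemma}\label{lem:cond}
There is a $\sigma$-algebra $\mathcal F$ that determines $\Sin$, $\B$ and $E$ and has the following property. Given $\mathcal F$, the $y_j$, $j\in\B$, are independent, with densities bounded by $\mathcal F$-measurable numbers $\rho_j$. These numbers are defined for all $j\in S_0$, and for every fixed $T\subseteq S_0$,
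\[
\E\prod_{j\in T}\rho_j=\bar\rho^{\,|T|},\qquad \bar\rho=\frac1{\sqrt{2\pi(1-\nu)}}+\frac1{\delta\tau}.
\]
Furthermore, $\Gamma$ is bounded entrywise by the corresponding submatrix of the deterministic matrix $\bar\Gamma=\sum_{l\ge1}|G_{S_0S_0}-I|^l+n^{-2}\mathbf 1\mathbf 1^T$.
\end{lemma}

\begin{proof}
Since $G_{S_0S_0}\succeq(1-\nu)I$, we may write $z_{S_0}$ as a Gaussian vector $\zeta$ plus an independent $N(0,(1-\nu)I)$ vector. Given $\zeta$, the pairs $(z_j,\tilde z_j)$ are independent. Let $\varphi_j$ be the density of $z_j$ given $\zeta$, and let $\rho_j$ be the supremum of its density given $\zeta$ and $\tilde z_j$. By Bayes' formula and unimodality,
\[
\E[\rho_j\mid\zeta]=\frac1{\delta\tau}\int\sup_{|x-x'|\le\delta\tau/2}\varphi_j(x)\,dx'
=\frac{\delta\tau\max\varphi_j+1}{\delta\tau}=\bar\rho .
\]
The sets and signs are functions of $\tilde z$. Let $\mathcal F$ be generated by $\zeta$, $\tilde z$ and $z_{\Sin}$. Then $y_j$ is $\pm z_j$ plus an $\mathcal F$-measurable shift, which proves the first assertions.

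By the Neumann series, $|E_{bc}|$ is bounded by the total weight, with respect to $|G-I|$, of the walks from $b$ to $c$ whose interior vertices lie in $\Sin$. A walk splits uniquely at its visits to $\B$, so $\Gamma\le\bar\Gamma$.
\end{proof}

The row sums of $\bar\Gamma$ are at most $\bar\nu=\nu/(1-\nu)+1/n$. Define
\begin{equation}\label{LQ}
L=(1+8\delta)\tau\Gamma,\qquad Q=\bar\rho\,(1+8\delta)\tau\bar\Gamma .
\end{equation}
If $\kappa<1$, then the row sums of the symmetric matrix $Q$ are at most $\kappa'$.

\subsection{A forest inequality for near ties}

In this subsection we fix $t\in[0,1]$ and condition on $\mathcal F$.

We first extend the interaction term in \eqref{Ht} to continuous states $\omega_j=(x_j,v_j)\in\Omega=[0,1]\times[0,\tau_+]$. Put
\[
K=E\big(I+\operatorname{diag}(x)E\big)^{-1},\qquad f=Kv,\qquad W(\omega)=v^TKv .
\]
A model $S$ corresponds to the states $(1,y_j)$ for $j\in S$ and $(0,0)$ otherwise. For these states, $H_t(S)=\sum_{j\in S}(\tau^2-y_j^2)+tW(\omega)$. The matrix $K$ is symmetric and $|K|\le\Gamma$, so $|f_b|\le\bar\nu\tau_+$. Differentiation gives
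\[
\frac{\partial W}{\partial v_b}=2f_b,\qquad
\frac{\partial W}{\partial x_b}=-f_b^2,\qquad
\frac{\partial f_b}{\partial v_c}=K_{bc},\qquad
\frac{\partial f_b}{\partial x_c}=-K_{bc}f_c .
\]
Consequently,
\begin{equation}\label{field}
|f_b(\omega)-f_b(\omega')|\le\tau_+(1+\bar\nu)\sum_{c:\,\omega_c\ne\omega'_c}\Gamma_{bc}.
\end{equation}

We switch a variable $b$ on along the path $(0,0)\to(1,0)\to(1,\tau_+)$, stopping at $(1,y_b)$. Let $\pi$ be the probability measure on the whole path that is uniform on each leg, with masses in the ratio $\bar\nu:1$. Suppose that each point of the path is assigned two configurations $\omega,\omega'$ that both have this point as their $b$-th state. The derivatives of $W$ in the direction of the path differ by at most $2\bar\nu\tau_+|f_b(\omega)-f_b(\omega')|$ on the first leg, and by $2|f_b(\omega)-f_b(\omega')|$ on the second. By \eqref{field}, the integral of the absolute difference is at most
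\begin{equation}\label{path}
\Lambda\int\sum_{c:\,\omega_c\ne\omega'_c}\Gamma_{bc}\;d\pi,\qquad \Lambda=2\tau_+^2(1+\bar\nu)^2\le3\tau^2 .
\end{equation}
For disjoint moves $D_1,D_2$, we can change the members of $D_1$ one at a time, with and without $D_2$ changed. Then \eqref{path} gives
\begin{equation}\label{cut}
\cost(D_1\cup D_2)\ge\cost(D_1)+\cost(D_2)-\sum_{b\in D_1,\,c\in D_2}J_{bc}.
\end{equation}

Define
\[
\gap_b=\Big|\min_{S\ni b}H_t(S)-\min_{S\not\ni b}H_t(S)\Big|.
\]
This is the least cost of changing the status of $b$ in a minimizer of $H_t$.

Let $A_0,R\subseteq\B$ be disjoint. An \emph{$(A_0,R)$-forest} is a forest of rooted trees on a subset of $\B$ that contains $A_0\cup R$, subject to two conditions. Every vertex of $A_0$ is a root, and all other roots lie in $R$. Every vertex without children lies in $A_0\cup R$.

\begin{lemma}\label{lem:forest}
For all $\mathcal F$-measurable numbers $w_b\ge0$,
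\[
P(\gap_b\le w_b\text{ for all }b\in R\mid\mathcal F)\le
\sum_F\ \prod_{b\in F\setminus A_0}\rho_b\prod_{\text{edges }bc}L_{bc}\prod_{\text{roots }b\notin A_0}\frac{2w_b}\tau ,
\]
where the sum runs over all $(A_0,R)$-forests.
\end{lemma}

\begin{proof}
We use auxiliary problems with three kinds of variables. Those in a set $Z$ are \emph{frozen} at prescribed states in $\Omega$. Those in a set $A$ are \emph{adversarial}, with states $\omega_A\in\Omega^A$. The rest are \emph{free} and take the state $(0,0)$ or $(1,y_j)$. The objective is $\sum_{j\text{ free}}x_j(\tau^2-y_j^2)+tW(\omega)$.

For a free variable $b$, let $\Delta_b(\omega_A)$ be the minimum with $x_b=1$ minus the minimum with $x_b=0$. Define the event
\[
\Ev(b,w;A,Z)=\Big\{\min_{\omega_A}\Delta_b(\omega_A)\le w\ \text{ and }\ \max_{\omega_A}\Delta_b(\omega_A)\ge-w\Big\}.
\]
It depends only on the $y_j$ of the free variables, and $\{\gap_b\le w\}=\Ev(b,w;\emptyset,\emptyset)$.

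\emph{Step 1: making a free variable $c\ne b$ adversarial enlarges the event.} For real numbers, $\min(a_0,a_1)-\min(a_0',a_1')$ lies between $a_0-a_0'$ and $a_1-a_1'$. Hence $\Delta_b$ with $c$ free lies between its values for $\omega_c=(0,0)$ and $\omega_c=(1,y_c)$.

\emph{Step 2: integrating out one coordinate.} We show that
\begin{equation}\label{onestep}
P\big(\Ev(b,w;A,Z)\mid y_j,\,j\ne b\big)\le\rho_b\Big[\frac{2w}\tau+\sum_{a\in A}L_{ba}
+\sum_{\substack{c\text{ free}\\ c\ne b}}L_{bc}\int 1_{\Ev(c,0;A,Z\cup\{b\})}\,d\pi\Big],
\end{equation}
where the integral is over the state at which $b$ is frozen.

Let $m(\omega_A,\omega_b)$ be the optimal value with $b$ frozen at $\omega_b$. Then
\[
\Delta_b(\omega_A)=\tau^2-y_b^2+m(\omega_A,(1,y_b))-m(\omega_A,(0,0)).
\]
Along the path, $m$ is a minimum of finitely many smooth functions. It is therefore Lipschitz, and at almost every point its derivative is that of $tW$ at any minimizer.

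Compare two choices $\omega_A,\omega_A'$ at the same $\omega_b$. If their minimizers differ at a free variable $c$, then one of $\Delta_c(\omega_A),\Delta_c(\omega_A')$ is non-negative and the other is non-positive. Thus $\Ev(c,0;A,Z\cup\{b\})$ occurs. By \eqref{path}, for every value of $y_b$,
\[
\max_{\omega_A}\Del_b-\min_{\omega_A}\Del_b\le
O:=\Lambda\Big[\sum_{a\in A}\Gamma_{ba}+\sum_{\substack{c\text{ free}\\ c\ne b}}\Gamma_{bc}\int1_{\Ev(c,0;A,Z\cup\{b\})}\,d\pi\Big],
\]
and $O$ does not depend on $y_b$.

As a function of $y_b\in[\tau_-,\tau_+]$, each $\Delta_b(\omega_A)$ decreases at rate at least $s=2(\tau_--\bar\nu\tau_+)$. So does their minimum. On $\Ev(b,w;A,Z)$ this minimum lies in $[-w-O,w]$, which confines $y_b$ to an interval of length at most $(2w+O)/s$. Since $s\ge\tau$ and $\Lambda/s\le(1+8\delta)\tau$, we obtain \eqref{onestep}.

\emph{Step 3: iteration.} We maintain a set $A$ of used variables and the pending events $\Ev(b,w_b;A,\emptyset)$, $b\in R\setminus A$. By Step 1, we may start with $A=A_0$.

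Take the first pending $b$ in a fixed order. Make $b$ adversarial in all other pending events, so that they no longer depend on $y_b$, and apply \eqref{onestep}. Its first term declares $b$ a root, and its second term joins $b$ to a vertex of $A$. Its third term joins $b$ to a free vertex $c$. By Fubini's theorem, it replaces the event of $b$ by $\Ev(c,0;A,\{b\})$, with a fixed frozen state.

In the third case, discard the pending event of $c$ if there is one. Make $c$ adversarial in the remaining pending events, and apply \eqref{onestep} to $\Ev(c,0;A,\{b\})$. The root term now vanishes, and frozen variables are never revisited. Continuing in this way, we trace a self-avoiding path that ends in $A$.

Add the visited vertices to $A$ and turn to the next pending event. Each complete sequence of choices produces an $(A_0,R)$-forest, and different sequences produce different forests. Since $\pi$ has mass one, each sequence contributes at most the stated weight.
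\end{proof}

\subsection{Proof of Theorem \ref{thm:easy}}

We need two facts about trees. For $a\in S_0$ and $R\subseteq S_0\setminus\{a\}$, let $T_a(R)$ be the sum of $\prod_{bc}Q_{bc}$ over all trees on subsets of $S_0$ that contain $R\cup\{a\}$ and have all their leaves in $R\cup\{a\}$. We also allow $a$ to be an extra vertex with edge weights satisfying $\sum_bQ_{ab}\le\kappa'$.

\begin{lemma}\label{lem:gf}
There is $x\in(0,1]$, depending only on $\kappa'$, such that $\sum_Rx^{|R|}T_a(R)\le2$.
\end{lemma}

\begin{proof}
Choose $q\in(0,1]$ with $e^{\kappa'q}<1+q$, and put $x=(1+q)e^{-\kappa'q}-1\le q$. Consider trees rooted at $v$, of height at most $h$, together with a set of marked vertices that includes every childless vertex. Give each mark the weight $x$, and let $N_v^{(h)}$ be the total weight. Then $N_v^{(0)}=x$, and by induction
\[
N_v^{(h+1)}\le(1+x)\prod_{c}\big(1+Q_{vc}N_c^{(h)}\big)-1\le(1+x)e^{\kappa'q}-1=q .
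\]
The sum in the lemma is therefore at most $\prod_c(1+Q_{ac}q)\le e^{\kappa'q}\le2$.
\end{proof}

The next lemma is a non-uniform version of a bound for graphs of given edge connectivity \citep{OT}.

\begin{lemma}\label{lem:span}
Consider a connected weighted graph with a vertex $a$ and $m$ further vertices. Let $\mathcal T$ be the sum, over its spanning trees, of the product of their edge weights. Then $\prod_{b\ne a}\conn(a,b)\le2^m\mathcal T$.
\end{lemma}

\begin{proof}
We use induction on $m$. Let $\mathcal T_e$ be the corresponding sum after contracting an edge $e$ of weight $J_e$. Every spanning tree has $m$ edges, so $\sum_eJ_e\mathcal T_e=m\mathcal T$. Hence some $b\ne a$ has $\sum_{e\ni b}J_e\mathcal T_e\le2\mathcal T$. Since $\sum_{e\ni b}J_e\ge\conn(a,b)$, some edge $e$ at $b$ satisfies $\conn(a,b)\mathcal T_e\le2\mathcal T$. Contract $b$ into the other end of $e$. No remaining connectivity decreases, and the induction hypothesis applies.
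\end{proof}

Put $w_0=2\tau^2/n^2$ and $r=x/192$.

\begin{lemma}\label{lem:small}
Fix $\tau$, $t$, $a\in S_0$ and an integer $\ell\ge1$.
\begin{enumerate}
\item[(a)] The probability that at least $\ell$ variables $b\in\B$ have $\gap_b\le w_0$ is at most $2(1+x)^{-\ell}$.
\item[(b)] Let $V$ be drawn as in step (3a). The probability that $a\in\B$ and that some $R\subseteq V\setminus\{a\}$ with $|R|\ge\ell$ satisfies
\begin{equation}\label{gapconn}
\gap_b\le2\conn_{R\cup\{a\}}(a,b)\quad\text{for all }b\in R
\end{equation}
is at most $2^{1-\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:forest} with $A_0=\emptyset$. Attach the roots to an extra vertex $0$ with $Q_{0b}=2\bar\rho w_0/\tau$. These weights sum to $o(1)$. By Lemma~\ref{lem:cond}, the probability that all members of a fixed $R\subseteq S_0$ lie in $\B$ and have gap at most $w_0$ is at most $T_0(R)$. If $N$ is the number of such variables, then
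\[
\E(1+x)^N\le\sum_Rx^{|R|}T_0(R)\le2 .
\]
Markov's inequality gives the claim.

(b) Fix $R$ with $|R|=m$, and apply Lemma~\ref{lem:forest} with $A_0=\{a\}$. Since $J\le3\tau L$, the factor of a root $b$ is at most $12$ times the connectivity of $a$ and $b$ in $R\cup\{a\}$ with respect to the weights $L$.

For a given forest $F$, merge those vertices of $R\cup\{a\}$ that lie in the same tree of $F$. This does not decrease the connectivities between roots. By Lemma~\ref{lem:span}, the product of the root factors is at most $24^m$ times the $L$-weighted sum over spanning trees of the merged multigraph.

The edges of such a spanning tree, together with $F$, form one of the trees counted by $T_a(R)$. A given tree arises in at most $4^m$ ways. Indeed, there are at most $2^m$ choices of the roots, and the added edges are a subset of its at most $m$ edges inside $R\cup\{a\}$. Every vertex other than $a$ carries exactly one factor $\rho_b$. Taking expectations with Lemma~\ref{lem:cond}, we find that \eqref{gapconn} has probability at most $96^mT_a(R)$.

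The independent requirement $R\subseteq V$ contributes a factor $r^m$. The probability in question is thus at most
\[
\sum_{|R|\ge\ell}(x/2)^{|R|}T_a(R)\le2^{1-\ell}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
There are $O(n^4)$ grid pairs $(\tau,t)$ with $|\tau/\sqrt\lambda-1|\le\delta$. Choose $c_1$ such that $(1+x)^{-\ell_1}\le n^{-5}$. The number of subspaces drawn is then polynomial in $n$. Choose $c_2$ so large that a union bound in Lemma~\ref{lem:small}(b), over all these subspaces and all $a$, tends to zero for $\ell=\ell_2$. Here each subspace is paired with the gaps at the preceding value of $t$. With probability tending to one, none of the events in Lemma~\ref{lem:small} occurs, with $\ell=\ell_1$ in (a) and $\ell=\ell_2$ in (b). We assume this from now on.

We show by induction that step (3) maintains a minimizer of $H_t$. Suppose that $S$ minimizes $H_{t'}$, where $t'=t-n^{-3}$, and let gaps refer to $H_{t'}$. Since $|W|\le n\tau^2$, the cost of any move changes by at most $w_0$ between $t'$ and $t$. Let $D^*$ be a move from $S$ to a minimizer of $H_t$. All its members have gap at most $w_0$, so $|D^*|\le\ell_1$. Except with probability $e^{-n}$, one of the subspaces drawn at time $t$ contains $D^*$.

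A finite label $d_b$ is the cost of a move containing $b$, so $d_b\ge\gap_b-w_0$. All connectivities are at least $3\tau^2/n^2\ge w_0$. Therefore \eqref{closure} implies \eqref{gapconn} for $R=R_a\setminus\{a\}$. It follows that $|R_a|\le\ell_2$, and no sub-problem is skipped.

We claim that, after round $i$,
\begin{equation}\label{labels}
d_a\le\min\{\cost(D):a\in D\subseteq V,\ |D|\le i\}\quad\text{for all }a\in V.
\end{equation}
This is clear for $i=1$. For $i>1$, let $D$ attain the minimum, and let $b\in D_1\subseteq D\setminus\{a\}$. Then $\cost(D)\le\cost(D\setminus D_1)$ and $|D_1|<i$. By the induction hypothesis and \eqref{cut}, the labels at the start of round $i$ satisfy
\[
d_b\le\cost(D_1)\le\sum_{c\in D_1,\,c'\in D\setminus D_1}J_{cc'} .
\]
Minimizing over $D_1$ gives $d_b\le\conn_D(a,b)$. Thus $D\subseteq R_a$, and $D$ is evaluated in round $i$. This proves \eqref{labels}.

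Applying \eqref{labels} to a subspace containing $D^*$, we see that the updated $S$ minimizes $H_t$. Finally, the grid contains a value $\tau$ as in Lemma~\ref{lem:var}(c). For this value, Lemma~\ref{lem:screen} shows that the recorded model is $S^*$. Hence $\hat S=S^*$.
\end{proof}

\begin{remark}\label{rem:digits}
Polynomially many digits suffice. Round $\tilde z$ to multiples of $\tau/n$ before screening. Because of the uniform perturbation, the rounded vector can be computed from approximate data with probability tending to one, and the screening remains a function of $\tilde z$ and the design. The constants $3$ in \eqref{Gamma} and $2$ in \eqref{gapconn} leave room for errors of order $\tau^2/n^3$ in labels and connectivities. By Lemma~\ref{lem:forest} with $|R|=1$, all relevant gaps exceed $\tau n^{-6}$ with probability tending to one.

It remains to compare the recorded models. For $S\ne S'$, the difference $e^{\lambda|S|/n}\RSS(S)-e^{\lambda|S'|/n}\RSS(S')$ is quadratic along any column in $S\triangle S'$, with leading coefficient of modulus at least $1/2$. It lies in $[-w,w]$ with probability $O(\sqrt w)$. A union bound over all pairs of models succeeds with $\log(1/w)$ polynomial.
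\end{remark}

\subsection{Proof of Theorem \ref{thm:hard}}

We use the following result of \citet{BK}. There is $c_0>0$ such that it is NP-hard to find, in a $3$-regular graph on $N$ vertices, a cut whose size is within $c_0N$ of the maximum.

\emph{Choice of constants.} Fix $k\in(\sqrt{2\pi},\kappa\sqrt{2\pi})$. Let $\Phi$ be the standard normal distribution function, and put
\[
\psi(q)=\int_{1-q}^1\Phi^{-1}(s)\,ds,\qquad U(w)=-\psi(\tfrac12+w)-\tfrac k2w^2,\quad |w|\le\tfrac12 .
\]
The function $U$ is continuous and even, and $U'(w)=\Phi^{-1}(\frac12+w)-kw$. On $[0,\frac12)$ this derivative is strictly convex and tends to infinity. It vanishes at zero, where its slope is $\sqrt{2\pi}-k<0$. Hence $U$ has exactly two minimizers $\pm w_*$, with $0<w_*<\frac12$.

Put $\alpha=c_0w_*^2/10$ and $d(w)=\big||w|-w_*\big|$. Choose $\eta>0$ so small that $k+3\eta<\kappa\sqrt{2\pi}$ and
\begin{equation}\label{well}
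U(w)-U(w_*)\ge\eta\big(\tfrac52d(w)-\alpha\big)\quad\text{for all }w.
\end{equation}
This is possible by compactness. An integer $g$ will be chosen below as a large constant.

\emph{The instance.} Given a large $3$-regular graph on $N$ vertices, choose the least $n$ with $M=Ng$. This $n$ is polynomial in $N$. Let $S_0$ consist of $N$ groups of $g$ variables, one group for each vertex. For distinct $i,j\in S_0$, put
\[
G_{ij}=\frac1{g\sqrt\lambda}\times
\begin{cases}-k&\text{in the same group},\\ \eta&\text{in adjacent groups},\\ 0&\text{otherwise}.\end{cases}
\]
With unit diagonal this matrix is positive definite. Use its square root, placed in the first $M$ rows, for the columns in $S_0$. The other columns are supported on the last $n-M$ rows and have independent entries $\pm(n-M)^{-1/2}$. With probability tending to one, their inner products are $O(\sqrt{\log p/n})$. Since $a<1/2$, we then have $\nu\sqrt\lambda\le k+3\eta$.

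Take $\sigma=1$, and choose $\beta$ supported on $S_0$ such that
\[
z_{S_0}=\Big(\sqrt\lambda-\frac{k-3\eta}2\Big)\mathbf 1+G_{S_0S_0}^{1/2}\,\xi,\qquad \xi\sim N(0,I_M).
\]
The instance belongs to $\mathcal D_n(\kappa)$. Polynomially many of its digits can be sampled in polynomial time, with negligible error.

\emph{The objective.} By Lemmas~\ref{lem:var} and~\ref{lem:screen}, with probability tending to one, $\tau_*^2=\lambda+o(1)$ and $S^*$ minimizes $H(S)=\tau_*^2|S|-z_S^TG_{SS}^{-1}z_S$ over $S\subseteq S_0$. Assume also that $\|\xi\|^2\le2M$. Since $\nu=O(\lambda^{-1/2})$, the Neumann series gives, uniformly in $S$,
\[
z_S^TG_{SS}^{-1}z_S=\lambda|S|+2\sqrt\lambda\sum_{j\in S}\Big(\xi_j-\frac{k-3\eta}2\Big)-\lambda\,\mathbf 1^T(G_{SS}-I)\mathbf 1+O(M).
\]
Let $S_v$ be the part of $S$ in group $v$, and write $|S_v|/g=\frac12+w_v$. The terms linear in $w_v$ cancel by $3$-regularity, and we obtain
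\begin{equation}\label{energy}
\frac{H(S)}{2g\sqrt\lambda}=\text{const}-\sum_v\Big(\frac1g\sum_{j\in S_v}\xi_j+\frac k2w_v^2\Big)
+\eta\sum_{\text{edges }uv}w_uw_v+O(N/g)+o(N).
\end{equation}

Let $\varrho_v$ be the $L^1$ distance between $\Phi^{-1}$ and the empirical quantile function of the $\xi_j$ in group $v$. For every $i$, the sum of the $i$ largest values in that group, divided by $g$, is within $\varrho_v$ of $\psi(i/g)$. The $\varrho_v$ are independent and identically distributed, and $\E\varrho_v\to0$ as $g\to\infty$. By the law of large numbers, a large fixed $g$ therefore makes $N^{-1}\sum_v\varrho_v$ as small as desired, with probability tending to one.

\emph{Decoding.} Let $s^\circ\in\{\pm1\}^N$ be a maximum cut. Compare $S^*$ with the model that selects, in each group, the $\lfloor g(\frac12+s_v^\circ w_*)\rfloor$ variables with the largest $\xi_j$. Let $w_v$ now refer to $S^*$. For a sufficiently large $g$, equation \eqref{energy} yields
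\[
\sum_v\big(U(w_v)-U(w_*)\big)+\eta\sum_{uv}w_uw_v\le\eta w_*^2\sum_{uv}s^\circ_us^\circ_v+\eta\alpha N .
\]
Let $s_v\in\{\pm1\}$ be the sign of $w_v$. Then $|w_uw_v-w_*^2s_us_v|\le(d(w_u)+d(w_v))/2$. Together with \eqref{well}, this gives
\begin{equation}\label{decode}
\sum_vd(w_v)+2w_*^2\big(\operatorname{cut}(s^\circ)-\operatorname{cut}(s)\big)\le2\alpha N .
\end{equation}

Suppose that $|\hat S\triangle S^*|\le\alpha M$, and define $\hat w_v$ and its sign $\hat s_v$ from $\hat S$ in the same way. By \eqref{decode}, $\sum_v|\hat w_v-s_vw_*|\le3\alpha N$. Thus $\hat s$ and $s$ differ on at most $3\alpha N/w_*$ vertices, and
\[
\operatorname{cut}(s^\circ)-\operatorname{cut}(\hat s)\le\frac{\alpha N}{w_*^2}+\frac{9\alpha N}{w_*}\le c_0N .
\]
The assumed algorithm therefore solves an NP-hard problem with probability at least $\frac12-o(1)$. Repeating it and keeping the largest cut shows that $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. The reduction knows $\beta$ and $\sigma$, so it can pass them to the algorithm. \qed

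\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}
\bibitem[Aizenman and Newman(1984)]{AN} Aizenman, M. and Newman, C. M. (1984). Tree graph inequalities and critical behavior in percolation models. \emph{J. Stat. Phys.} 36, 107--143.
\bibitem[Alon et al.(1995)]{AYZ} Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. \emph{J. ACM} 42, 844--856.
\bibitem[Beier and V\"ocking(2006)]{BV} Beier, R. and V\"ocking, B. (2006). Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.} 35, 855--881.
\bibitem[Berman and Karpinski(1999)]{BK} Berman, P. and Karpinski, M. (1999). On some tighter inapproximability results. \emph{Proc. ICALP}.
\bibitem[Bertsimas et al.(2016)]{BKM} Bertsimas, D., King, A. and Mazumder, R. (2016). Best subset selection via a modern optimization lens. \emph{Ann. Statist.} 44, 813--852.
\bibitem[Cai et al.(2006)]{CCC} Cai, L., Chan, S. M. and Chan, S. O. (2006). Random separation: a new method for solving fixed-cardinality optimization problems. \emph{Proc. IWPEC}.
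\bibitem[Chen and Chen(2008)]{CC} Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. \emph{Biometrika} 95, 759--771.
\bibitem[Das and Kempe(2008)]{DK} Das, A. and Kempe, D. (2008). Algorithms for subset selection in linear regression. \emph{Proc. STOC}.
\bibitem[Dobrushin(1968)]{Dob} Dobrushin, R. L. (1968). The description of a random field by means of conditional probabilities and conditions of its regularity. \emph{Theory Probab. Appl.} 13, 197--224.
\bibitem[Foster et al.(2015)]{FKT} Foster, D., Karloff, H. and Thaler, J. (2015). Variable selection is hard. \emph{Proc. COLT}.
\bibitem[Furnival and Wilson(1974)]{FW} Furnival, G. M. and Wilson, R. W. (1974). Regressions by leaps and bounds. \emph{Technometrics} 16, 499--511.
\bibitem[Gamarnik et al.(2014)]{GGW} Gamarnik, D., Goldberg, D. A. and Weber, T. (2014). Correlation decay in random decision networks. \emph{Math. Oper. Res.} 39, 229--261.
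\bibitem[Hazimeh and Mazumder(2020)]{HM} Hazimeh, H. and Mazumder, R. (2020). Fast best subset selection: coordinate descent and local combinatorial optimization algorithms. \emph{Oper. Res.} 68, 1517--1537.
\bibitem[Huo and Ni(2007)]{HN} Huo, X. and Ni, X. (2007). When do stepwise algorithms meet subset selection criteria? \emph{Ann. Statist.} 35, 870--887.
\bibitem[Lin et al.(2026)]{LMW} Lin, H., Mirrokni, V. and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.
\bibitem[Natarajan(1995)]{Nat} Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.} 24, 227--234.
\bibitem[Ok and Thomassen(2017)]{OT} Ok, S. and Thomassen, C. (2017). On the minimum number of spanning trees in $k$-edge-connected graphs. \emph{J. Graph Theory} 84, 286--296.
\bibitem[Pilanci et al.(2015)]{PWE} Pilanci, M., Wainwright, M. J. and El Ghaoui, L. (2015). Sparse learning via Boolean relaxations. \emph{Math. Program.} 151, 63--87.
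\bibitem[Schneider and Pytte(1977)]{SP} Schneider, T. and Pytte, E. (1977). Random-field instability of the ferromagnetic state. \emph{Phys. Rev. B} 15, 1519--1522.
\bibitem[Sly(2010)]{Sly} Sly, A. (2010). Computational transition at the uniqueness threshold. \emph{Proc. FOCS}.
\bibitem[Staerk et al.(2021)]{SKN} Staerk, C., Kateri, M. and Ntzoufras, I. (2021). High-dimensional variable selection via low-dimensional adaptive learning. \emph{Electron. J. Stat.} 15, 830--879.
\bibitem[Tropp(2004)]{Tropp} Tropp, J. A. (2004). Greed is good: algorithmic results for sparse approximation. \emph{IEEE Trans. Inform. Theory} 50, 2231--2242.
\bibitem[Weitz(2006)]{Weitz} Weitz, D. (2006). Counting independent sets up to the tree threshold. \emph{Proc. STOC}.
\bibitem[Zhang et al.(2014)]{ZWJ} Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{Proc. COLT}.
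\bibitem[Zhu et al.(2020)]{Zhu} Zhu, J., Wen, C., Zhu, J., Zhang, H. and Wang, X. (2020). A polynomial algorithm for best-subset selection problem. \emph{Proc. Natl. Acad. Sci. USA} 117, 33117--33123.
\end{thebibliography}

\end{document}
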